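\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,xspace}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\msign}{\operatorname{msign}}
\newcommand{\dram}{\textsf{DRAM}\xspace}

\title{DRAM Revisited: A Short Convergence Proof\\ via Block-Start Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\dram is a memory-efficient variant of Muon that works in a subspace of principal and random directions and restarts its momentum whenever the subspace changes.
\citet{bai} proved that it converges at rate $O(T^{-1/4})$ with stochastic gradients and $O(T^{-1/2})$ with exact gradients, provided its coverage factors never decrease.
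In this paper, we give a much shorter proof of their theorem, for the same algorithm, assumptions and parameters.
We compare every step of a block with the true gradient at the start of that block.
Up to a scalar that the matrix sign ignores, the momentum is an average of noisy estimates of the projection of this one matrix.
This gives a one-step inequality for the full gradient, and the theorem follows by summing it.
The proof is self-contained and also removes the monotonicity condition.
\end{abstract}

\section{Introduction}
Muon~\citep{jordan} updates a matrix parameter along the matrix sign of its momentum, which takes as much memory as the parameter itself.
\dram~\citep{bai} saves memory by splitting the run into blocks and keeping the momentum of each block in a low-dimensional subspace.
Some directions of the subspace come from an SVD of a stochastic gradient, and the others are random.
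The main theorem of \citet{bai} says that \dram attains the rates of Muon, up to a factor determined by how well the subspaces cover the whole space.

Their proof is the only one we know of, and it has five lemmas.
It tracks the error between the momentum and the current projected gradient through a recursion.
Each restart adds an error proportional to the gradient, which is averaged over the block and absorbed into the descent term.
The result is a weighted bound on projected gradients.
A second drift argument converts this into a bound on full gradients, and summation by parts handles the weights.
We ask: \emph{can the full gradient be bounded directly, one step at a time?}

It can, for three reasons.
First, coverage is a statement about the gradient at the start of a block, and the prescribed blocks are so short that all other gradients in the block are within the target accuracy of that one. There is no moving target to track.
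Second, the restart bias only shrinks the momentum by a scalar, so it has no effect on the update.
Third, the schedule factor in the theorem is within a factor of two of the reciprocal of the smallest coverage, so the blocks need not be reweighted.
Table~\ref{tab:comparison} lists what these observations remove.
This paper contributes the following:
\begin{itemize}
\item We derive Theorem~1 of \citet{bai} from a coverage lemma and a one-step inequality, both proved here in full. The stochastic and deterministic cases differ only in which half of the coverage lemma they use.
\item The same argument bounds a coverage-weighted average of the gradient norms, with explicit constants, for schedules that need not be monotone.
\end{itemize}

\begin{table}[t]
\centering\small
\caption{The two proofs. Here $\beta$ is the momentum parameter and $\tau$ the block length.}
\label{tab:comparison}
\begin{tabular}{lll}
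\toprule
 & \citet{bai} & This paper\\
\midrule
Reference gradient & current one, then block start & block start only\\
Momentum error & three-term recursion, unrolled & error of a convex combination\\
Restart bias & absorbed, using $\beta\tau>2(1-\beta)$ & does not arise\\
Projected stationarity bound & proved, then converted & not needed\\
Sum over blocks & by parts, using monotonicity & telescopes\\
Incomplete last block & auxiliary continuation & no separate treatment\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}
We discuss the origins of the coverage argument, and then those of the momentum argument.

\subsection{Low-Rank and Subspace Methods}
GaLore~\citep{zhao} stores optimizer states in a leading singular subspace of a stochastic gradient.
\citet{he} showed that noise can prevent it from converging, and restored convergence for momentum SGD with uniformly random subspaces.
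\citet{bai} combine the two kinds of directions.
Both inequalities in our Lemma~\ref{lem:coverage} are theirs (see their Lemma~1 and the proof of their Lemma~5), as is the computation of the mean projector.
We obtain the two inequalities together from one duality bound.

\subsection{Muon and Its Memory-Efficient Variants}
The usual analysis of normalized momentum methods pairs a descent inequality with a recursion for the momentum error.
It goes back to \citet{cutkosky}, and \citet{kovalev} gives a version for general norms that covers Muon.
We keep its standard estimate that a normalized step loses at most twice the estimation error, and drop the recursion.
Rescaling a momentum so that its weights sum to one is the bias correction of Adam~\citep{kingma}, and is used in the analysis of Signum~\citep{bernstein}.
Comparing a cycle of updates with the gradient at its first point is classical for incremental methods~\citep{bertsekas}.

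Among subspace variants of Muon, GUM~\citep{pan} and PMRC~\citep{yang} also restart their momentum.
They reach the discarded directions by occasional full-rank updates and by a residual gradient step, respectively, so their theorems concern different algorithms.
PMRC is the closer in technique, since its tracking analysis already uses a bias-corrected projected momentum.
We claim none of these individual devices as new. Our point is that, combined as below, they make most of the existing analysis of \dram unnecessary.

\section{Method}
This section recalls the algorithm of \citet{bai} and states the results. All proofs are in Appendix~\ref{app:analysis}.

\subsection{Compact Muon with Principal-Random Subspaces}
The goal is to minimize $F(X)=\E_{\xi}[f(X;\xi)]$ over $X\in\R^{m\times n}$, where $m\le n$, from a fixed point $X_0$ and with stochastic gradients $G_t=\nabla f(X_t;\xi_t)$.
The steps $t=0,\dots,T-1$ form $S=\lceil T/\tau\rceil$ blocks, and step $t$ belongs to block $s=\lfloor t/\tau\rfloor$.

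\paragraph{Principal-random subspace.}
Block $s$ uses a matrix $B_s=[R_s\ P_s]$ with $k_s=r_s+q_s$ orthonormal columns.
The columns of $R_s$ are $r_s$ leading left singular vectors of $G_{s\tau}$.
Given everything drawn so far, $P_s$ is a uniformly random orthonormal $q_s$-frame orthogonal to $R_s$.
On average, such a basis retains a definite fraction of the nuclear norm.

\begin{lemma}\label{lem:coverage}
Fix $A\in\R^{m\times n}$, and fix $R\in\R^{m\times r}$ with orthonormal columns.
Let $P$ be a uniform orthonormal $q$-frame orthogonal to $R$, where $0\le q\le m-r$.
Put $B=[R\ P]$ and $\delta=q/(m-r)$, with $\delta=0$ if $q=0$.
Then $\E\|B^\top A\|_*\ge\delta\|A\|_*$.
If $R$ consists of $r$ leading left singular vectors of $A$, then $\E\|B^\top A\|_*\ge\frac{r+q}{m}\|A\|_*$.
\end{lemma}

\subsection{Dynamic Rank Allocation}
\paragraph{Rank allocation.}
A \emph{schedule} is a sequence of integers $r_s,q_s\ge0$, fixed before the run, with $1\le k_s\le k_{\max}\le m$.
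Its coverage factors are $\delta_s=q_s/(m-r_s)$, read as $0$ if $q_s=0$, and $\gamma_s=k_s/m$.
The default choice of \citet{bai} is the \emph{linear schedule} $q_s=\max\{\lfloor sk/(S-1)\rfloor,1\}$, $r_s=k-q_s$, for a fixed total rank $k$.

\paragraph{\dram update.}
The momentum starts from zero in each block and follows $H\leftarrow(1-\beta)H+\beta B_s^\top G_t$, where $\beta\in(0,1]$.
Thus, for $t=s\tau+j$ with $0\le j<\tau$,
\begin{equation}\label{eq:update}
H_t=\beta\sum_{i=0}^{j}(1-\beta)^iB_s^\top G_{t-i},
\qquad
X_{t+1}=X_t-\eta B_s\msign(H_t).
\end{equation}

\subsection{Convergence Analysis}
Our four assumptions are those of \citet{bai}.
\begin{assumption}\label{ass:lower}
$F^*:=\inf_XF(X)$ is finite. We write $\Delta:=F(X_0)-F^*$.
\end{assumption}
\begin{assumption}\label{ass:noise}
With $\mathcal F_t$ the history before $\xi_t$ is drawn, the noise $\zeta_t:=G_t-\nabla F(X_t)$ satisfies $\E[\zeta_t\mid\mathcal F_t]=0$ and $\E[\|\zeta_t\|_F^2\mid\mathcal F_t]\le\sigma^2$.
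\end{assumption}
\begin{assumption}\label{ass:smooth}
$\|\nabla F(X)-\nabla F(Y)\|_*\le L_*\|X-Y\|_{\op}$ for all $X$ and $Y$.
\end{assumption}
\begin{assumption}\label{ass:sign}
The matrix sign is computed exactly: if $H=U\Sigma V^\top$ is an SVD, then $\msign(H)=UV^\top$. Hence $\|\msign(H)\|_{\op}\le1$ and $\langle H,\msign(H)\rangle=\|H\|_*$.
\end{assumption}

To treat both settings at once, let $\rho_s:=\delta_s$ if $\sigma>0$ and $\rho_s:=\gamma_s$ if $\sigma=0$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:lower}--\ref{ass:sign} hold with $L_*\Delta>0$, and fix a constant $\beta_0\in(0,1]$.
Take the horizon condition and parameters of \citet{bai}, restated in Appendix~\ref{app:parameters}.
Then, for every schedule,
\begin{equation}\label{eq:weighted}
\frac1T\sum_{t=0}^{T-1}\rho_{\lfloor t/\tau\rfloor}\,\E\|\nabla F(X_t)\|_*
\le\varepsilon_T:=11\sqrt{\frac{L_*\Delta}{\beta_0T}}+18\left(\frac{k_{\max}L_*\Delta\sigma^2}{T}\right)^{1/4}.
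\end{equation}
In particular, if $0<\rho_0\le\dots\le\rho_{S-1}$, then
\begin{equation}\label{eq:original}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(X_t)\|_*\le\Gamma_\rho\,\varepsilon_T,
\qquad\text{where}\quad
\Gamma_\rho:=\rho_0^{-1}+\frac1S\sum_{s=0}^{S-1}\rho_s^{-1}.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:schedules}
In the setting of Theorem~\ref{thm:main}, the following hold.
\begin{enumerate}
\item[(i)] For a fixed allocation $(r,q)$, the left side of \eqref{eq:original} is at most $\frac{m-r}{q}\varepsilon_T$ if $\sigma>0$ and $q\ge1$, and at most $\frac{m}{r+q}\varepsilon_T$ if $\sigma=0$.
\item[(ii)] For the linear schedule with $\sigma>0$ and $S\ge3$, we have $\min_{t<T}\E\|\nabla F(X_t)\|_*\le\frac{12m}{k}\varepsilon_T$.
\end{enumerate}
\end{corollary}

\paragraph{Remark.}
Inequality~\eqref{eq:original} is Theorem~1 of \citet{bai} with explicit constants.
For $\sigma>0$, their condition $q_s\ge1$ says that $\rho_s>0$, and $\Gamma_\rho$ is their $\Gamma_\delta$.
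For $\sigma=0$, we may take $k_{\max}=m$, the choice $q_s=0$ is allowed, the second term of $\varepsilon_T$ vanishes, and $\Gamma_\rho$ is their $\Gamma_\gamma$.
Part~(i) of the corollary is their Corollary~1.
Part~(ii) replaces the factor $\Gamma_\delta\ge m-k+1$ of the linear schedule by $O(m/k)$, though for the best iterate and not the uniform average.

\section{Conclusion}
Once each step of \dram is compared with the gradient at the start of its block, the convergence theorem is the sum of a single inequality.
Restarts enter only through the variance of a weighted average, and the schedule only through its ranks and coverage factors, in any order.

\appendix
\section{Detailed Convergence Analysis}\label{app:analysis}
We use the following standard facts, in which $\langle\cdot,\cdot\rangle$ is the trace inner product and $B$ has $k$ orthonormal columns:
\[
|\langle Z,W\rangle|\le\|Z\|_*\|W\|_{\op},
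\qquad
\|B^\top Z\|_*\le\|Z\|_*,
\qquad
\|B^\top Z\|_*\le\sqrt k\,\|Z\|_F.
\]
Every update has operator norm at most $\eta$, so $F(X_t)$ and $\nabla F(X_t)$ are bounded random variables.

\subsection{Finite-Time Bound and Parameter Choices}\label{app:parameters}
\begin{theorem}\label{thm:finite}
Under Assumptions~\ref{ass:lower}--\ref{ass:sign}, for every schedule and all $\eta>0$, $\beta\in(0,1]$ and $1\le\tau\le T$,
\[
\frac1T\sum_{t=0}^{T-1}\rho_{\lfloor t/\tau\rfloor}\,\E\|\nabla F(X_t)\|_*
\le\frac{\Delta}{\eta T}+4L_*\eta\tau+2\sigma\sqrt{k_{\max}}\left(\sqrt\beta+\frac{4}{\sqrt\tau}\right).
\]
\end{theorem}

\paragraph{Parameter choices for Theorem~\ref{thm:main}.}
Let $a=\sqrt{L_*\Delta/T}$ and $b=\sigma\sqrt{k_{\max}}$, and read $a/b$ as $\infty$ if $\sigma=0$.
In this notation, \citet[Appendix~B.1]{bai} require $T\ge\max\{3/\beta_0,\,9b^2/(L_*\Delta)\}$ and take
\[
\beta=\min\{\beta_0,a/b\},\qquad
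\tau=\lceil3/\beta\rceil,\qquad
S=\lceil T/\tau\rceil,\qquad
\eta=\sqrt{\frac{\Delta\beta}{5L_*S\tau}}.
\]

\subsection{Supporting Lemma}
\begin{lemma}[One-step bound on the full gradient]\label{lem:step}
Under Assumptions~\ref{ass:noise}--\ref{ass:sign}, for $t=s\tau+j<T$ with $0\le j<\tau$,
\[
\rho_s\,\E\|\nabla F(X_t)\|_*
\le\frac{\E[F(X_t)-F(X_{t+1})]}{\eta}+4L_*\eta\tau+2\sigma\sqrt{k_s}\,\sqrt{\beta+\frac{1-\beta}{j+1}}.
\]
\end{lemma}

\begin{proof}
Write $A=\nabla F(X_{s\tau})$, $B=B_s$, $Q=\msign(H_t)$ and $D=L_*\eta\tau$.
A block has at most $\tau$ updates, so Assumption~\ref{ass:smooth} gives
\begin{equation}\label{eq:drift}
\|\nabla F(Y)-A\|_*\le D
\quad\text{for every $Y$ on the polygonal path $X_{s\tau},\dots,X_{t+1}$.}
\end{equation}

\emph{Averaging.}
Let $p_0\ge\dots\ge p_j$ be proportional to $(1-\beta)^i$ and sum to one.
By \eqref{eq:update}, $H_t$ is a positive multiple of $M:=\sum_{i=0}^jp_iB^\top G_{t-i}$, so $\langle M,Q\rangle=\|M\|_*$.
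Put $e:=\|M-B^\top A\|_*$.
Splitting $G_{t-i}-A=(\nabla F(X_{t-i})-A)+\zeta_{t-i}$ and using \eqref{eq:drift}, we get
\[
e\le D+\sqrt{k_s}\,\Big\|\sum_{i=0}^jp_i\zeta_{t-i}\Big\|_F.
\]
The right side does not involve $B$, so it does not matter that $B$ depends on $\zeta_{s\tau}$.
The noises are martingale differences, so their weighted sum has second moment at most $\sigma^2\sum_ip_i^2\le\sigma^2p_0$.
Moreover, $\beta=\sum_i(p_i-(1-\beta)p_i)=p_0-(1-\beta)p_j$ by telescoping, and $p_j\le1/(j+1)$. Therefore
\begin{equation}\label{eq:error}
\E[e]\le D+\sigma\sqrt{k_s}\,\sqrt{\beta+\frac{1-\beta}{j+1}}.
\end{equation}

\emph{Descent.}
By the mean value theorem and \eqref{eq:drift}, for some $Y$ between $X_t$ and $X_{t+1}$,
\begin{equation}\label{eq:descent}
\frac{F(X_t)-F(X_{t+1})}{\eta}
=\langle B^\top\nabla F(Y),Q\rangle
\ge\langle M,Q\rangle-e-D
\ge\|B^\top A\|_*-2e-D.
\end{equation}

\emph{Coverage.}
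Condition on everything drawn before $P_s$, which fixes $A$ and $R_s$, and apply Lemma~\ref{lem:coverage}.
If $\sigma=0$, its second part applies because $G_{s\tau}=A$ almost surely.
With \eqref{eq:drift} and $\rho_s\le1$, this gives
\begin{equation}\label{eq:cover}
\E\|B^\top A\|_*\ge\rho_s\,\E\|A\|_*\ge\rho_s\,\E\|\nabla F(X_t)\|_*-D.
\end{equation}
Take expectations in \eqref{eq:descent} and insert \eqref{eq:error} and \eqref{eq:cover}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:finite}}
Average Lemma~\ref{lem:step} over $t=0,\dots,T-1$.
The function values telescope to at most $\Delta$.
The last square root is at most $\sqrt\beta+(j+1)^{-1/2}$.
The terms $(j+1)^{-1/2}$ sum to at most $2\sqrt\tau$ in each block, complete or not, and hence to at most $2S\sqrt\tau\le4T/\sqrt\tau$ in total, since $S\tau\le T+\tau\le2T$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}
The horizon condition says that $3/\beta\le T$, so $\tau\le T$ and Theorem~\ref{thm:finite} applies.
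Since $3/\beta\le\tau\le4/\beta$ and $T\le S\tau\le2T$, its right side is at most
\[
\sqrt{10}\,\frac{a}{\sqrt\beta}+\frac{16}{\sqrt5}\,\frac{a}{\sqrt\beta}+\Big(2+\frac{8}{\sqrt3}\Big)b\sqrt\beta
\le\frac{11a}{\sqrt\beta}+7b\sqrt\beta
\le\frac{11a}{\sqrt{\beta_0}}+18\sqrt{ab}=\varepsilon_T.
\]
The second inequality uses $a/\sqrt\beta=\max\{a/\sqrt{\beta_0},\sqrt{ab}\}$ and $b\sqrt\beta\le\sqrt{ab}$.
This proves \eqref{eq:weighted}.
For a nondecreasing schedule, $\rho_s\ge\rho_0\ge1/\Gamma_\rho$ for all $s$, which gives \eqref{eq:original}.\qed

\subsection{Proof of Lemma~\ref{lem:coverage}}
Take an SVD $A=\sum_{i=1}^m\lambda_iu_iv_i^\top$ with $\lambda_1\ge\dots\ge\lambda_m\ge0$, and let $W=\sum_iu_iv_i^\top$.
As $\|B^\top W\|_{\op}\le1$,
\[
\E\|B^\top A\|_*\ge\E\langle B^\top A,B^\top W\rangle=\sum_{i=1}^m\lambda_ic_i,
\qquad c_i:=\E\|B^\top u_i\|_2^2.
\]
The matrix $\E[PP^\top]$ vanishes on the range of $R$, commutes with all orthogonal maps of its complement, and has trace $q$.
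It therefore equals $\delta(I-RR^\top)$.
So $c_i=\delta+(1-\delta)\|R^\top u_i\|_2^2\ge\delta$, which proves the first claim.
For the second, choose the SVD with $R=[u_1\cdots u_r]$.
Then $(c_i)=(1,\dots,1,\delta,\dots,\delta)$ is nonincreasing with sum $r+q$, and Chebyshev's sum inequality gives
$\sum_i\lambda_ic_i\ge\frac1m\big(\sum_ic_i\big)\big(\sum_i\lambda_i\big)=\frac{r+q}{m}\|A\|_*$.\qed

\subsection{Proof of Corollary~\ref{cor:schedules}}
For (i), divide \eqref{eq:weighted} by the constant value of $\rho_s$.
For (ii), the bound $\max\{\lfloor x\rfloor,1\}\ge x/2$ gives $\rho_s\ge q_s/m\ge sk/(2m(S-1))$.
Blocks $0,\dots,S-2$ are complete and $S-2\ge S/3$, so
\[
\sum_{t=0}^{T-1}\rho_{\lfloor t/\tau\rfloor}\ge\frac{\tau k(S-2)}{4m}\ge\frac{kT}{12m}.
\]
The claim now follows from \eqref{eq:weighted}.\qed

\end{document}
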